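\documentclass[smallcondensed]{svjour3}
\usepackage[utf8]{inputenc}
\usepackage{geometry,booktabs,mathtools,amssymb}
\usepackage[hidelinks]{hyperref}

\title{Enforcing Opacity Against Adversaries with Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Moulton et al.\ proposed to enforce current-state opacity by building one observer and relabelling it as the plant is restricted. We show that the resulting supervisor can disclose the secret, but that it is maximally permissive against an adversary whose only memory is the original observer. This raises the question of enforcing opacity against \emph{every} supervisor-aware adversary whose memory is a deterministic automaton with at most $m$ states. We answer it for supervisors that observe all events. A maximally permissive solution exists whenever any solution does. Deciding existence is EXPSPACE-complete for $m$ in unary, even with nine events visible to the adversary. With the alphabet part of the input, it is EXPSPACE-complete for each sufficiently large fixed $m$ and 2EXPSPACE-complete for $m$ in binary. For large $m$, $\sigma\ge9$ visible events and plants of size polynomial in $m$ and $\sigma$, the smallest supervisor has $2^{m^{\Theta(\sigma m)}}$ states in the worst case. Against unlimited memory, by contrast, exponential time and size suffice.
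\end{abstract}

\section{Introduction}
A discrete-event system is opaque if an adversary who sees some of its events can never be certain that it is in a secret state. Enforcing opacity by supervisory control is a circular task when the adversary knows the supervisor. Disabling an event sharpens the adversary's estimates, and the sharper estimates may call for more control.

Moulton et al.~\cite{Moulton} break this circle with subobservers. Since estimates only shrink under control, their \texttt{SYNTHESIZE} algorithm keeps the transition graph of the first observer and updates its labels. Control can, however, separate two observations that used to give the same estimate, and no relabelling records this. We give a six-state plant on which the algorithm returns a supervisor although opacity cannot be enforced.

The algorithm is nevertheless exact for another problem. It describes an adversary who learns the supervisor and reinterprets the states of its monitoring device, but cannot replace the device. A designer is more likely to know the capacity of such a device than its wiring. We therefore ask: \emph{what does it take to enforce opacity against all devices with at most $m$ states?}

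The bound on memory helps the supervisor, which can permit more behaviour and can protect plants that otherwise have no solution. We show that exploiting it is much more expensive than solving the usual problem. The usual problem takes exponential time~\cite{Dubreil}. The new one is complete for exponential space when $m$ is in unary and for doubly exponential space when $m$ is in binary. There are also plants of polynomial size for which every solution, however restrictive, is doubly exponentially larger than the adversaries it defeats.

In the rest of the paper we define the problem, identify what relabelling computes, use relabelling to obtain upper bounds, and prove matching lower bounds. The lower bounds are the main contribution.

\section{Problem Definition and Related Works}
\subsection{Discrete-event systems}
A plant is a deterministic finite automaton (DFA) $G=(Q,\Sigma,\delta,q_0,Q_m)$ with a partial transition function. The states in $Q_m$, and the strings of $L(G)$ that lead to them, are \emph{secret}. The adversary sees the events in $\Sigma_a\subseteq\Sigma$. We write $P$ for the projection onto $\Sigma_a^*$ and call $P(s)$ the \emph{observation} of $s$.

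The supervisor sees all events and can disable those in $\Sigma_c$. Put $\Sigma_{uc}=\Sigma\setminus\Sigma_c$. A \emph{closed loop} is a prefix-closed language $K\subseteq L(G)$ with $K\Sigma_{uc}\cap L(G)\subseteq K$. The nonempty closed loops are the languages $L(\mathcal S/G)$ of supervised plants~\cite{RW}. A DFA generating $K$ can serve as the supervisor. Conversely, a supervisor with state set $X$ gives an automaton $\mathcal S/G$ with at most $|X||Q|$ states.

\subsection{Opacity and the adversary's memory}
A closed loop $K$ is \emph{current-state opaque} if each of its secret strings has the same observation as one of its non-secret strings. We replace the observation by what the adversary remembers of it.

\begin{definition}[Memory]
A \textbf{memory} is a complete DFA $D$ over $\Sigma_a$ without marked states. We write $D(w)$ for the state reached by the word $w$.
\end{definition}

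\begin{definition}[$m$-opacity]
A state $y$ of $D$ \textbf{exposes} $K$ if the set $\{s\in K \mid D(P(s))=y\}$ is nonempty and contains only secret strings. We call $K$ \textbf{$D$-opaque} if no state of $D$ exposes it, and \textbf{$m$-opaque} if it is $D$-opaque for every memory $D$ with at most $m$ states.
\end{definition}

Thus $m$-opacity says that every $m$-state alarm that can sound can also sound falsely. The alarm may be designed with full knowledge of the supervisor. Since a large enough memory can single out any one observation, $K$ is current-state opaque exactly when it is $m$-opaque for all $m$.

\begin{problem}[Bounded-Memory Opacity Control]\label{prob}
Given $G$, $\Sigma_a$, $\Sigma_c$ and $m$, decide whether there is a supervisor $\mathcal S$ such that $L(\mathcal S/G)$ is $m$-opaque. We call such a supervisor a \emph{solution}.
\end{problem}

\subsection{Related works}
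Badouel et al.~\cite{Badouel} studied the fixed-point iteration that arises with supervisor-aware adversaries. Dubreil, Darondeau and Marchand~\cite{Dubreil} showed that, for a fully observing supervisor, the largest current-state opaque closed loop is regular and can be computed in exponential time. In both works the adversary remembers its whole observation. Yin~\cite{Yin} surveys later developments. We know of no earlier treatment of Problem~\ref{prob}. Table~\ref{tab} compares the models.

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\toprule
Adversary's memory & Existence of a supervisor & Reference\\
\midrule
Unlimited & in EXPTIME & \cite{Dubreil}\\
One given automaton & in P & method of \cite{Moulton}, Theorem~\ref{thm:relabel}\\
Any $m$ states, $m$ large and fixed & EXPSPACE-complete & Theorem~\ref{thm:hard}\\
Any $m$ states, $m$ in unary & EXPSPACE-complete & Theorem~\ref{thm:hard}\\
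Any $m$ states, $m$ in binary & 2EXPSPACE-complete & Theorem~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\caption{Opacity control with a fully observing supervisor that is known to the adversary. The alphabet is part of the input.}\label{tab}
\end{table}

Bounded opponents have been studied in reactive synthesis by Kupferman et al.~\cite{KLVY} and by Raju, Ehlers and Topcu~\cite{Raju}. Those opponents choose moves, whereas ours only draws conclusions.

The closest problem mathematically is DFA primality, introduced by Kupferman and Mosheiff~\cite{KM}, which concerns whether a DFA is equivalent to an intersection of smaller ones. Their upper bound uses a product over all small automata, as ours does. Delb et al.~\cite{Delb} recently proved that primality is EXPSPACE-complete. We do not use that result. In primality the state bound is tied to the size of the input automaton, whereas our results also cover constant and exponentially large bounds.

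Our reduction borrows three classical ideas: forcing the structure of a smallest automaton by examples~\cite{Gold}, checking a computation with many small DFAs~\cite{Kozen}, and counting modulo a product of primes with a small nondeterministic automaton (NFA)~\cite{SM}.

\section{Relating Adversaries: Relabelled versus Recomputed Observers}
We state the method of Moulton et al.\ for any finite list of memories $D_1,\dots,D_\nu$.

\medskip\noindent\textbf{The \texttt{RELABEL} algorithm.} Let $M_0$ be the accessible parallel composition $G\,\|\,D_1\,\|\cdots\|\,D_\nu$. For $i=0,1,\dots$ do the following.
\begin{enumerate}
\item Label each state $y$ of each $D_j$ with the set $E_i(j,y)$ of plant states that occur with it in a state of $M_i$.
\item Mark the state $(q,y_1,\dots,y_\nu)$ of $M_i$ if $E_i(j,y_j)\subseteq Q_m$ for some $j$. If no state is marked, return $M_i$.
\item Delete every state from which a string in $\Sigma_{uc}^*$ leads to a marked state. Let $M_{i+1}$ be the accessible part of what remains.
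\end{enumerate}

Suppose the only memory is the observer $H$ of $G$, completed with a sink. Then this is \texttt{SYNTHESIZE}~\cite{Moulton}, with the convention that distinct states of $H$ stay distinct if their labels become equal.

\begin{theorem}[Relabelling is exact for fixed memories]\label{thm:relabel}
\texttt{RELABEL} takes time polynomial in the size of its input and of $M_0$. Its output generates the largest closed loop that is $D_j$-opaque for every $j$.
\end{theorem}
\begin{proof}
Every round but the last deletes a state. Each $L(M_i)$ is a closed loop, because the source of an uncontrollable transition is deleted whenever its target is. A state of $M_i$ is marked exactly when one of its memory components exposes $L(M_i)$. Hence the output is $D_j$-opaque for every $j$.

Let $K$ be any closed loop with this property, and suppose $K\subseteq L(M_i)$. No string of $K$ reaches a marked state, since the component that exposes $L(M_i)$ would expose $K$. As $K$ is closed under uncontrollable continuations, no string of $K$ reaches a deleted state. As $K$ is prefix-closed, $K\subseteq L(M_{i+1})$. The claim follows by induction.\qed
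\end{proof}

\begin{example}[$H$-opacity is weaker than opacity]
Let $\Sigma_a=\{a,b,d\}$, $\Sigma_c=\{\tau,\tau'\}$, $q_0=0$ and $Q_m=\{3,5\}$, with transitions
\[
0\xrightarrow{\tau}1,\quad 0\xrightarrow{\tau'}2,\quad 0\xrightarrow{a,b}3,\quad
1\xrightarrow{a}4,\quad 2\xrightarrow{b}4,\quad 1\xrightarrow{d}5 .
\]
The observer has states $\{0,1,2\}$, $\{3,4\}$ and $\{5\}$. \texttt{SYNTHESIZE} deletes the plant states $5$ and $1$. The label $\{3,4\}$ is unchanged, since $\tau'b$ still reaches $4$, and the algorithm stops. Its closed loop $\{\epsilon,a,b,\tau',\tau'b\}$ discloses the secret after $a$.

In fact no supervisor enforces current-state opacity here. The string $a$ cannot be prevented, its only cover is $\tau a$, and enabling $\tau$ admits the disclosing string $\tau d$.
\end{example}

This contradicts Theorems~2 and~3 in the arXiv version of~\cite{Moulton}. The proof of the former assumes that strings reaching the same state of $G\,\|\,H$ are kept or removed together, which fails for $\tau a$ and $\tau'b$. The subobserver relationship itself, Theorem~1 of that paper, is unaffected.

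\section{Synthesizing Supervisors Against All Small Memories}
\subsection{The maximally permissive solution}
\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\sigma=|\Sigma_a|\ge1$. There is a largest $m$-opaque closed loop $K_m$, and it is generated by a DFA with at most $|Q|\,m^{m^{\sigma m}}$ states. Whether $K_m\neq\emptyset$ can be decided in space polynomial in $m^{\sigma m}$ and the size of $G$.
\end{theorem}
\begin{proof}
After adding unreachable states, every memory with at most $m$ states is isomorphic to one of the $\nu=m^{\sigma m}$ memories on $\{1,\dots,m\}$ with initial state $1$. Applying Theorem~\ref{thm:relabel} to these gives the first claim.

For the second, store only the table $B_i=\{(j,y)\mid E_i(j,y)\subseteq Q_m\}$. Let $\Delta_i$ be the set of states of $M_0$ from which an uncontrollable string leads to a state with some $(j,y_j)\in B_i$. The sets $B_i$ and $\Delta_i$ increase with $i$, and $M_i$ is closed under the uncontrollable transitions of $M_0$. By induction, $M_{i+1}$ is the accessible part of $M_0$ with $\Delta_i$ removed.

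Membership in $\Delta_i$, and then the entries of $B_{i+1}$, are therefore reachability questions on vertices of $O(\log|Q|+\nu\log m)$ bits. Savitch's theorem answers them within the stated space. When the table stops changing, test whether the initial state lies in $\Delta_i$.\qed
\end{proof}

\subsection{Worked example}
Let $\Sigma_a=\{a,d\}$, $\Sigma_c=\{\tau\}$, $q_0=0$ and $Q_m=\{3\}$, with transitions
\[
0\xrightarrow{a}0,\quad 0\xrightarrow{\tau}1,\quad 1\xrightarrow{d}3,\quad 1\xrightarrow{a}2,\quad 2\xrightarrow{d}4 .
\]
Against unlimited memory, $\tau$ must always be disabled: if it is first enabled after $a^i$, the observation $a^id$ discloses the secret.

Against $m$ states, $\tau$ can be enabled after every $a^i$ with $i\ge m$. For any $m$-state memory $D$ there is a $p\ge1$ with $D(a^i)=D(a^{i+p})$. The secret string $a^i\tau d$ is then confused with the non-secret string $a^{i+p-1}\tau ad$. Here every finite bound on memory permits extra behaviour.

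\subsection{Discussion}
Let $K_\infty$ be the largest current-state opaque closed loop. The \emph{na\"ive method} discussed in~\cite{Moulton} starts from $L_0=L(G)$ and recomputes the observer in each round. Say that $s\in L_i$ \emph{discloses} in $L_i$ if all strings of $L_i$ with observation $P(s)$ are secret. Then $L_{i+1}$ is the largest closed loop within $L_i$ that contains no such string.

\begin{theorem}[Increasing the memory]\label{thm:limit}
We have $K_1\supseteq K_2\supseteq\cdots$ and $\bigcap_mK_m=K_\infty$. Moreover, $K_m=K_\infty$ for some $m$ if and only if the na\"ive method terminates.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\section{Using Adversaries to Simulate a Turing Machine}
We now show that the cost of considering all memories cannot be avoided. Our plant forces any adversary that hopes to learn the secret to spend all of its states on one counter. Its remaining choices amount to an address, and the adversary with address $\alpha$ is made to store cell $\alpha$ of a Turing machine's tape. The supervisor must produce a computation in which no cell finds an error.

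Throughout, $m=n+2$ and $\mathbb Z_n=\{0,\dots,n-1\}$. We write $i\cdot w$ for the state reached from $i$ by $w$.

\subsection{Technical developments}
Let $\Lambda$ be an alphabet containing distinct letters $a,b$ and a set $\Pi$ of other letters, called \emph{padding}. Let the word $\pi$ list the letters of $\Pi$. Define
\[
N(a,b,\Pi,\Lambda)=\{\,ubv\mid u\in(\{a\}\cup\Pi)^*,\ n\nmid |u|_a,\ v\in\Lambda^*\,\},
\]
where $|u|_a$ counts the occurrences of $a$. A \emph{counter} for $(a,b,\Pi,\Lambda)$ is a complete DFA over $\Lambda$ with states $\mathbb Z_n\cup\{\bot\}$ and initial state $0$ in which:
\begin{itemize}
\item every letter fixes $\bot$, and padding letters fix every state;
\item $a$ adds one modulo $n$;
\item $b$ fixes $0$ and sends all other states to $\bot$.
\end{itemize}
In a counter, every word of $N(a,b,\Pi,\Lambda)$ leads to $\bot$.

\begin{lemma}[A successful adversary is a counter]\label{lem:rigid}
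Let $n\ge2$, $\Lambda\subseteq\Sigma_a$ and $\mu\in\Sigma_a\setminus\Lambda$. Let $D$ be a memory with at most $n+2$ states, and let $w\in\Lambda^*$ begin with $(\pi a)^{kn}bb$ for some $k\ge1$. Suppose that no word of $\Lambda^*\cup N(a,b,\Pi,\Lambda)\mu$ leads to $y=D(w\mu)$. Then the part of $D$ reached by $\Lambda^*$ is, up to renaming, a counter, and $D(w)\ne\bot$.
\end{lemma}
\begin{proof}
The words of $\Lambda^*$ reach at most $n+1$ states, since they avoid $y$. Call such a state \emph{live} if a word of $\Lambda^*\mu$ leads from it to $y$, and \emph{dead} otherwise. Letters of $\Lambda$ take dead states to dead states, and every prefix of $w$ leads to a live state. Every word of $N(a,b,\Pi,\Lambda)$ leads to a dead state. In particular $D(ab)$ is dead, so at most $n$ states are live.

For $0\le i<n$, let $y_i$ be the live state $D((\pi a)^i)$. Suppose $u\in(\{a\}\cup\Pi)^*$ and $D(u)=y_i$. Then
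\[
D\bigl(u(\pi a)^{kn-i}b\bigr)=D\bigl((\pi a)^{kn}b\bigr)
\]
is live, so $|u|_a\equiv i\pmod n$. It follows that the $y_i$ are distinct. They are therefore all the live states, and there is exactly one dead state $\bot$.

Each prefix $u$ of $(\pi a)^n$ leads to a live state, which must be $y_{|u|_a\bmod n}$. Reading $(\pi a)^n$ letter by letter now shows that every padding letter fixes every $y_i$, and that $y_i\cdot a=y_{(i+1)\bmod n}$. For $i\neq0$ the state $y_i\cdot b$ is dead. Both $y_0\cdot b$ and $y_0\cdot bb$ are live, so $y_0\cdot b=y_0$. Rename $y_i$ as $i$.\qed
\end{proof}

Next let $\Gamma=\{a,b,c,d,x_1,\dots,x_\ell\}\cup\Pi$. A counter for $(a,b,\Pi,\Gamma)$ is \emph{standard} if $c$ exchanges $0$ and $1$, $d$ sends $0$ to $1$, and these letters move no other states. For distinct $i,j\in\mathbb Z_n$, put $k=(j-i)\bmod n$ and
\[
[i\to j]=a^{n-i}(ac)^{n-k}\,d\,(ac)^{k-1}a^{i}.
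\]
In a standard counter, $ac$ fixes $0$ and cycles $1,\dots,n-1$. The part before $d$ is thus a permutation taking $i$ to $0$ and $j$ to $1$, and the part after $d$ is its inverse. So $[i\to j]$ sends $i$ to $j$ and fixes everything else.

For an idempotent map $g$ on $\mathbb Z_n$, let $\langle g\rangle$ be the concatenation of the words $[i\to g(i)]$ with $g(i)\ne i$, in increasing order of $i$. Since $g$ fixes its image, $\langle g\rangle$ acts as $g$ in every standard counter.

\subsection{Giving each adversary an address}
Fix a deterministic Turing machine $\mathcal T$ with one semi-infinite tape, whose head moves at every step and which halts on accepting. Let $Z$ be its set of cell contents, namely tape symbols and pairs of a control state and a tape symbol. Let $\square\in Z$ be the blank, and put $F=Z\times\{0,1\}^2$.

Choose $r\ge2$ with $n\ge2+r|F|$. Identify the pairs $(u,f)\in\mathbb Z_r\times F$, in lexicographic order, with the states $2,\dots,r|F|+1$. We call these \emph{work states}.

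An \emph{address} is a tuple $\alpha=(\alpha_1,\dots,\alpha_\ell)$ of maps $\mathbb Z_r\to\mathbb Z_r$. Reading the values $\alpha_j(u)$ in a fixed order as base-$r$ digits, least significant first, identifies the addresses with $0,\dots,U-1$, where
\[
U=r^{r\ell}.
\]
A \emph{checker} with address $\alpha$ is a standard counter in which each $x_j$ fixes $0$ and $1$ and sends $(u,f)$ to $(\alpha_j(u),f)$. Every address has a checker.

Let $\kappa$ be the concatenation of the following tests. The indices range over $1\le j\le\ell$, $u,v\in\mathbb Z_r$ and $f,f'\in F$ with $f\ne f'$.
\begin{itemize}
\item[(T0)] $a^i\,g\,a^{n-i'}\,b$ for $g\in\{c,d\}$ and $i\in\mathbb Z_n$, where $i'$ is the standard value of $i\cdot g$.
\item[(T1)] $x_j\,b$ and $c\,x_j\,c\,b$.
\item[(T2)] $[0\to(u,f)]\;x_j\;[0\to1]\;\bigl(\prod_{v'}[(v',f)\to0]\bigr)\;b$.
\item[(T3)] $[0\to(u,f)]\;x_j\;\bigl(\prod_{v'\ne v}[(v',f)\to0]\bigr)\;[(v,f)\to(u,f')]\;x_j\;[(v,f')\to0]\;b$.
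\end{itemize}

\begin{lemma}[Calibration]\label{lem:cal}
In a counter for $(a,b,\Pi,\Gamma)$, we have $0\cdot\kappa=0$ if the counter is a checker and $0\cdot\kappa=\bot$ otherwise.
\end{lemma}
\begin{proof}
Each test ends in $b$, so it takes $0$ to $0$ or to $\bot$. In the first case we say that it passes. The tests (T0) all pass exactly when the counter is standard. Assume this. The tests (T1) pass exactly when each $x_j$ fixes $0$ and $1$. Test (T2) passes exactly when $(u,f)\cdot x_j$ has the form $(\alpha_j^f(u),f)$.

Assume these conditions too, and consider (T3). If $\alpha_j^f(u)\ne v$, the counter is sent to $0$ and stays there. Otherwise it is sent to $(u,f')$, and the test passes exactly when $\alpha_j^{f'}(u)=v$. Hence the tests (T3) all pass exactly when $\alpha_j^f$ does not depend on $f$.\qed
\end{proof}

\subsection{Storing the tape}
An \emph{instruction} $(\beta,\,z_1z_2\to z_1'z_2')$ consists of an address $\beta\le U-2$ and a rule that rewrites cells $\beta$ and $\beta'=\beta+1$. A list of instructions is \emph{legal} if, when executed on a blank tape, each instruction finds $z_1z_2$ in its two cells.

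Write work states as $(v,z,e_1,e_2)$ and call $e_1,e_2$ the flags. The following maps fix all other states and are idempotent.
\begin{itemize}
\item $\mathit{raise}$ sets both flags to $1$.
\item $\mathit{load}_u$ replaces $v$ by $u$.
\item $\mathit{compare}_{v_1,v_2}$ sets $e_i$ to $0$ if $v\neq v_i$, for $i=1,2$.
\item $\mathit{apply}$, for a rule $z_1z_2\to z_1'z_2'$, changes only work states in which exactly one flag $e_i$ is $1$. It sends such a state to $(v,z_i',0,0)$ if $z=z_i$, and to the state $1$ otherwise.
\item $\mathit{finish}$ sends every work state to the state $0$.
\end{itemize}
The \emph{block} of an instruction is the following word, with the product taken in digit order:
\[
\langle\mathit{raise}\rangle\;\prod_{(j,u)}\Bigl(\langle\mathit{load}_u\rangle\;x_j\;\langle\mathit{compare}_{\beta_j(u),\,\beta'_j(u)}\rangle\Bigr)\;\langle\mathit{apply}\rangle .
\]
The \emph{transcript} of a list is $[0\to(0,\square,0,0)]$, then the blocks of its instructions, then $\langle\mathit{finish}\rangle$.

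\begin{lemma}[Checkers detect exactly the illegal lists]\label{lem:tape}
The transcript of a legal list takes every checker from $0$ to $0$. The transcript of an illegal list takes some checker from $0$ to $1$.
\end{lemma}
\begin{proof}
Let a checker with address $\alpha$ enter a block in a work state. Just before $\langle\mathit{apply}\rangle$, its component $z$ is unchanged, $e_1=1$ exactly when $\alpha=\beta$, and $e_2=1$ exactly when $\alpha=\beta+1$. By induction, after a legal initial part of the list it is in a work state whose component $z$ is the content of cell $\alpha$. If the whole list is legal, $\langle\mathit{finish}\rangle$ then sends it to $0$.

Otherwise, the first illegal instruction finds the wrong content in some cell $\alpha$. Its block sends a checker with address $\alpha$ to $1$. All later blocks, and $\langle\mathit{finish}\rangle$, fix $1$.\qed
\end{proof}

Each step of $\mathcal T$ rewrites two adjacent cells, one of which holds the head. Take an input of length $t$ with $1\le t<U$, and let $z_0\cdots z_{t-1}$ be its initial configuration. A \emph{candidate} is a list that begins with $(i,\,\square\square\to z_i\square)$ for $i=0,\dots,t-1$ and continues with rules of $\mathcal T$ at arbitrary addresses, the last of which enters the accepting state. A legal candidate exists exactly when $\mathcal T$ accepts within $U$ cells, and it then lists every step of the computation.

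A \emph{script} of a candidate is a word $(\pi a)^{kn}bb\,v$ with $k\ge1$, where erasing the padding from $v$ leaves $\kappa$ followed by the candidate's transcript. A \emph{presentation} consists of
\begin{itemize}
\item an NFA $\mathcal N$ over $\Gamma$, with $\epsilon$-moves allowed, whose single final state has no outgoing transitions, and
\item complete DFAs $C_1,\dots,C_h$ over $\Gamma$, each with at most $n+1$ states,
\end{itemize}
such that the words accepted by all of these automata are scripts and include a script of every candidate.

\begin{lemma}[Presentations are small]\label{lem:pres}
\begin{enumerate}
\item[(a)] A presentation with $\Pi=\emptyset$ and $h=0$ can be built in time polynomial in $n$, $\ell$ and $t$.
\item[(b)] If $\ell=1$ and $n$ is the product of the first $p\ge2$ primes, then a padding alphabet and a presentation can be built in time polynomial in $p$ and $t$.
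\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{The plant}
Take a presentation. Add fresh letters to form $\hat\Gamma=\Gamma\cup\{\hat a,\hat b\}$, and let
\[
\Sigma_a=\hat\Gamma\cup\{\#,\$,\$_1,\dots,\$_h\}.
\]
We call the letters of $\Sigma_a\setminus\hat\Gamma$ \emph{markers}. Let the word $\gamma$ list the letters of $\Gamma$. Put $N=N(a,b,\Pi,\Gamma)$ and $\hat N=N(\hat a,\hat b,\Gamma,\hat\Gamma)$, so that all of $\Gamma$ is padding for the second counter. Let $R_j$ be the language accepted by $C_j$, and define the prefix-closed language
\[
V=\hat\Gamma^*\;\cup\;\hat N\#\;\cup\;N\$\;\cup\;\{\$\}\;\cup\;\bigcup_{j}R_j\$_j .
\]
From its initial state the plant $G$ moves, uncontrollably and unseen by the adversary, into one of three branches.
\begin{enumerate}
\item A trim NFA for $V$, with no secret state.
\item A trim automaton for $(\gamma\hat a)^+\hat b\hat b\#$, in which only the state after $\#$ is secret.
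\item The NFA $\mathcal N$, whose states are non-secret. From its final state, $\#$ leads to a non-secret deadlock, and each of $\$,\$_1,\dots,\$_h$ leads to a secret deadlock.
\end{enumerate}
To make $G$ deterministic, precede each transition in the branches by its own fresh event outside $\Sigma_a$. An $\epsilon$-move is simply replaced by its fresh event. The only controllable events are the fresh events for the transitions of $\mathcal N$ itself.

If $n$ is a product of pairwise coprime factors $n_i$, an NFA for $N$ or $\hat N$ can guess $i$ and count modulo $n_i$. Hence $G$ can be built within the polynomial bounds of either case of Lemma~\ref{lem:pres}. In case (a), $|\Sigma_a|=\ell+8$.

\subsection{Proof of correctness for the reduction}
For a nonempty closed loop $K$, let $W(K)$ be the set of observations of its strings that end in the final state of $\mathcal N$. Everything outside $\mathcal N$ is uncontrollable. The observations of $K$ are therefore
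\begin{align}
\text{for non-secret strings:}&\quad V\;\cup\;W(K)\#,\label{eq:ns}\\
\text{for secret strings:}&\quad(\gamma\hat a)^+\hat b\hat b\#\;\cup\;W(K)\{\$,\$_1,\dots,\$_h\}.\label{eq:s}
\end{align}

\begin{lemma}[Every solution runs the machine]\label{lem:sound}
If $K$ is a nonempty $m$-opaque closed loop, then $W(K)$ is nonempty and consists of scripts of legal candidates.
\end{lemma}
\begin{proof}
Take a complete DFA $A$ over $\hat\Gamma$ with at most $n+1$ states, a set $Y$ of its states, and a marker $\mu$. Add a state $\top$, entered by $\mu$ from the states in $Y$, and send every undefined transition to the initial state. This is a memory with at most $m$ states. Markers occur only at the ends of observations, so the observations leading to $\top$ are the $v\mu$ with $A(v)\in Y$. Since $\top$ does not expose $K$, we obtain:
\begin{quote}
$(*)$ If some word $v\mu$ in \eqref{eq:s} has $A(v)\in Y$, then so does some word $v\mu$ in \eqref{eq:ns}.
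\end{quote}
We apply $(*)$ three times, extending DFAs over $\Gamma$ by self-loops on $\hat a$ and $\hat b$.

First, let $A$ be the counter for $(\hat a,\hat b,\Gamma,\hat\Gamma)$, with $Y=\{0\}$ and $\mu=\#$. The word $(\gamma\hat a)^n\hat b\hat b$ leads to $0$, while all of $\hat N$ leads to $\bot$. Hence $W(K)\ne\emptyset$.

Second, let $A=C_j$, let $Y$ be its rejecting states, and let $\mu=\$_j$. No word of $R_j$ leads to $Y$, so $W(K)\subseteq R_j$. Thus every word of $W(K)$ is a script.

Third, let $A$ be any checker, with $Y=\{1\}$ and $\mu=\$$. The empty word leads to $0$ and all of $N$ leads to $\bot$. Hence no word of $W(K)$ leads to $1$. By Lemmas~\ref{lem:cal} and~\ref{lem:tape}, none is a script of an illegal candidate.\qed
\end{proof}

\begin{lemma}[Running the machine is a solution]\label{lem:complete}
If there is a legal candidate, then some finite-state supervisor makes $G$ $m$-opaque.
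\end{lemma}
\begin{proof}
Choose a script $w$ of this candidate that is accepted by $\mathcal N$ and by every $C_j$. Let the supervisor allow just one accepting path of $\mathcal N$ labelled $w$. Its closed loop $K$ has $W(K)=\{w\}$.

Suppose a state $y$ of a memory $D$ with at most $m$ states exposes $K$. Then some word in \eqref{eq:s} leads to $y$, and no word in \eqref{eq:ns} does. The words $w\$_j$, and the words $(\gamma\hat a)^i\hat b\hat b\#$ with $n\nmid i$, belong to $V$. Two cases remain.

Suppose $y=D((\gamma\hat a)^{kn}\hat b\hat b\#)$ with $k\ge1$. Since $\hat\Gamma^*\cup\hat N\#\subseteq V$, Lemma~\ref{lem:rigid} shows that $D$ acts on $\hat\Gamma^*$ as the counter for $(\hat a,\hat b,\Gamma,\hat\Gamma)$. In that counter both $(\gamma\hat a)^{kn}\hat b\hat b$ and $w\in\Gamma^*$ lead to $0$. So $D(w\#)=y$, although $w\#$ is in \eqref{eq:ns}.

Suppose instead that $y=D(w\$)$. Since $\Gamma^*\cup N\$\subseteq V$, Lemma~\ref{lem:rigid} shows that $D$ acts on $\Gamma^*$ as a counter for $(a,b,\Pi,\Gamma)$, with $D(w)\ne\bot$. The opening $(\pi a)^{kn}bb$ of $w$ returns to $0$ and padding has no effect, so $0\cdot\kappa\ne\bot$. By Lemma~\ref{lem:cal} the counter is a checker, and by Lemma~\ref{lem:tape} we have $D(w)=0=D(\epsilon)$. So $D(\$)=y$, although $\$$ is in \eqref{eq:ns}.

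Both cases are contradictory, so $K$ is $m$-opaque.\qed
\end{proof}

\subsection{Complexity analysis}
\begin{theorem}[Complexity of bounded-memory opacity control]\label{thm:hard}
With the alphabet part of the input, Problem~\ref{prob} is
\begin{enumerate}
\item[(a)] EXPSPACE-complete for $m$ in unary, even when $|\Sigma_a|=9$;
\item[(b)] EXPSPACE-complete for each fixed $m\ge m_0$, where $m_0$ is an absolute constant;
\item[(c)] 2EXPSPACE-complete for $m$ in binary.
\end{enumerate}
\end{theorem}
\begin{proof}
Membership follows from Theorem~\ref{thm:upper}. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, the plant $G$ has a solution for $m=n+2$ exactly when $\mathcal T$ accepts within $U=r^{r\ell}$ cells. It remains to choose the parameters.

By padding, some EXPSPACE-complete language is decided by a machine $\mathcal T$ that uses at most $2^t$ cells on inputs of length $t$. For (a), take $\ell=1$, $r=t+1$ and $n=2+r|F|$. For (b), take $m_0=4+2|F|$, $r=2$, $\ell=t$ and $n=m-2$. In both cases $U\ge2^t$, and Lemma~\ref{lem:pres}(a) gives a polynomial-time reduction.

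For (c), let $\mathcal T$ decide a 2EXPSPACE-complete language within $2^{2^t}$ cells. Take $\ell=1$ and $r=2^t$, and let $n$ be the product of the first $t+|F|$ primes. Then $U\ge2^{2^t}$ and $n\ge2^{t+|F|}\ge2+r|F|$. The number $m$ has $O(t\log t)$ bits, and Lemma~\ref{lem:pres}(b) gives a polynomial-time reduction.\qed
\end{proof}

\begin{theorem}[Size of the smallest solution]\label{thm:size}
There are constants $m_1$ and $\lambda>0$ with the following property. For all $m\ge m_1$ and $\sigma\ge9$, there is a plant of size polynomial in $m$ and $\sigma$, with $|\Sigma_a|=\sigma$, for which Problem~\ref{prob} has a solution but every solution has at least $2^{m^{\lambda\sigma m}}$ states.
\end{theorem}
\begin{proof}
Let $\mathcal T$, on input $1^t$, run a binary counter of $2^{t-1}$ bits through all its values and then accept. For large $t$ it needs at most $2^t$ cells. Take
\[
n=m-2,\qquad r=\lfloor(m-4)/|F|\rfloor,\qquad \ell=\sigma-8,\qquad t=\lfloor\log_2U\rfloor .
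\]
Since $t\le r\ell\log_2r$, Lemma~\ref{lem:pres}(a) gives a plant of polynomial size. It has a solution by Lemma~\ref{lem:complete}.

Let $\mathcal S$ be any solution with a finite state set $X$. By Lemma~\ref{lem:sound}, some string of $L(\mathcal S/G)$ reaches the final state of $\mathcal N$. A shortest such string has length less than $|X||Q|$. By the same lemma, its observation has a block for every step of $\mathcal T$. Hence
\[
|X||Q|>2^{2^{t-1}}\ge2^{U/4}.
\]
For large $m$ we have $r\ge m/(2|F|)\ge\sqrt m$, and always $\ell\ge\sigma/9$. Thus $U\ge m^{\sigma m/(36|F|)}$. Since $\log|Q|=O(\log(\sigma m))$, the claim follows.\qed
\end{proof}

\subsection{Discussion}
Theorem~\ref{thm:size} matches the bound $|Q|\,m^{m^{\sigma m}}$ of Theorem~\ref{thm:upper} up to the constant in the top exponent. It applies to all solutions, so the blow-up cannot be avoided by giving up permissiveness. Its plants have no solution against unlimited memory, because $w\$\notin V$ for every script $w$. They can be protected only because the adversary is bounded.

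Theorem~\ref{thm:hard} also holds in the setting of~\cite{Moulton}, where the supervisor sees only an alphabet $\Sigma_s\supseteq\Sigma_a\cup\Sigma_c$. Following Dubreil et al.~\cite{Dubreil}, replace $G$ by its observer over $\Sigma_s$, and call an estimate secret when all its states are. The two plants have the same supervisors. Under any of them, each observation is possible in one plant exactly when it is possible in the other, and the same holds for observations of non-secret strings. So $m$-opacity is preserved. The exponential growth of the plant leaves the bound of Theorem~\ref{thm:upper} in the same space classes.

\section{Conclusion}
Relabelling an observer enforces opacity against an adversary whose memory is that observer. Relabelling all $m$-state memories together gives the maximally permissive supervisor against every adversary of that capacity. Our lower bounds show that this construction is essentially optimal in the worst case, both in the space needed to decide existence and in the size of the supervisor.

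Two questions remain. We have not determined the least $m_0$ in Theorem~\ref{thm:hard}(b). Also, Lemma~\ref{lem:rigid} uses the exact value of $m$. We do not know how hard it is to distinguish plants that can be protected against $2m$ states from those that cannot be protected against $m$.

\appendix
\section{Omitted Proofs}
\begin{proof}[of Theorem~\ref{thm:limit}]
The languages $K_m$ decrease and contain $K_\infty$ by definition. Their intersection $K$ is a closed loop. Let $s\in K$. For large $m$, some $m$-state memory has a state reached by $P(s)$ alone, so $K_m$ contains a non-secret string $s_m$ with $P(s_m)=P(s)$.

Events outside $\Sigma_a$ move no memory. A factor of $s_m$ that consists of such events and is a cycle in $G$ is therefore a cycle in the output of \texttt{RELABEL}, and can be cut out. We may thus assume $|s_m|\le(|P(s)|+1)|Q|$. Some string then equals $s_m$ for infinitely many $m$, and it belongs to $K$. So $K$ is current-state opaque and equals $K_\infty$.

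Each $L_i$ is regular and contains $K_\infty$, and $L_{i+1}=L_i$ exactly when $L_i=K_\infty$. Suppose $L_k=K_\infty$. For each $i<k$, take a complete DFA accepting the observations of the strings that disclose in $L_i$. Let $m$ bound the sizes of these DFAs. If $K_m\subseteq L_i$, then $K_m$ contains no string that discloses in $L_i$, since an accepting state of the $i$th DFA would expose it. Hence $K_m\subseteq L_{i+1}$. By induction, $K_m=K_\infty$.

Conversely, suppose $K_m=K_\infty$, and run \texttt{RELABEL} on all $m$-state memories. If $L_i\subseteq L(M_i)$, then every string of $L_i$ that reaches a marked state discloses in $L_i$. The closed loop $L_{i+1}$ therefore avoids the marked states, and hence the deleted states, so $L_{i+1}\subseteq L(M_{i+1})$. When \texttt{RELABEL} stops, $L_i\subseteq K_m=K_\infty$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:pres}]
Consider a nondeterministic machine that is given $n$, $r$, $\ell$ in binary and the input of $\mathcal T$. It prints $\kappa$, then the transcript of a guessed candidate, and accepts.

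It needs only $O(\log(n\ell t))$ work bits. The tests and the words $\langle g\rangle$ are printed by a constant number of nested loops with indices at most $\max(n,\ell)$. The first $t$ addresses are smaller than $t$, and their digits are found by repeated division. Later addresses are never stored. The machine guesses the digits of $\beta$ one at a time, obtains those of $\beta+1$ with a carry bit, and abandons the run if the addition overflows.

For (a), let $\mathcal N$ read $a^nbb$ and then follow the configuration graph of this machine, with edges labelled by the output. Add a final state entered by $\epsilon$-moves from the accepting configurations. The graph has polynomial size.

For (b), we have $\log n=O(p\log p)$. Take the work tape to be binary and initially zero. For each work cell $i$ and bit $v$, put letters $\mathit{read}(i,v)$ and $\mathit{write}(i,v)$ in $\Pi$. The NFA $\mathcal N$ reads a word of $(\pi a)^+bb$ and then simulates the machine, keeping only its control state and head positions. In each step it guesses the scanned work bit and reads the corresponding $\mathit{read}$ letter, then the $\mathit{write}$ letter of that step, then the step's output. Its final state is added as before.

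For each work cell, a four-state DFA waits for the first $b$, then remembers the cell's value, and rejects if a $\mathit{read}$ letter contradicts it. For each prime $q$ dividing $n$, a DFA with $q+2$ states checks that $q$ divides the number of $a$'s before the first $b$. All of these DFAs have at most $n+1$ states. A word accepted by $\mathcal N$ passes them all exactly when its opening has the form $(\pi a)^{kn}bb$ and every guessed bit was correct. The resulting words are scripts, and every candidate has one among them.\qed
\end{proof}

\end{document}
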